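\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Sg}{\mathfrak{S}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Ad}{\mathsf{Ad}}
\newcommand{\Kmax}{K_{\max}}
\newcommand{\Ksdp}{K_{\mathrm{SDP}}}
\newcommand{\Kpack}{K_{\mathrm{pack}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Intrinsic Quantum Codes Asymptotically Attaining the Packing Bound at Large Local Dimension}
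\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix an integer $t\ge1$ and a Young diagram $\lambda$ with $n\ge2t+1$ boxes, let $V_\lambda$ be the corresponding irreducible representation of $\SU(q)$, and let $q\to\infty$. A nondegenerate intrinsic code of depth $t+1$ in $V_\lambda$ has dimension at most $\Kpack=\min_\nu\dim V_\nu/\dim V_{\lambda/\nu}$, where $\nu$ is obtained from $\lambda$ by deleting $t$ boxes. We prove that exact codes of dimension $(1-o(1))\Kpack$ exist for every such $\lambda$ and $t$. We also give dual certificates showing that, for large $q$, the MacWilliams semidefinite program of Kubischta and Teixeira bounds all codes, degenerate or not, by $\Kpack$ in three cases: symmetric and exterior powers at every depth, diagrams with no Dynkin label equal to $1$ at depth two, and, at each fixed depth, almost all large diagrams with a given number of rows. In these cases the optimal dimension is determined asymptotically and the program is asymptotically sharp. An example shows that some restriction on $\lambda$ is needed for the upper bound. In particular, for fixed $d\ge2$ and $n\ge2d-1$, the largest permutation-invariant $((n,K,d))_q$ code has $K\sim\frac{(d-1)!}{(n-d+1)!}q^{n-2d+2}$. At fixed depth, with $n$ large and then $q$ large, Plancherel-almost every sector contains codes exponentially larger in $n$ than those of every multiplicity-free sector. The construction combines hypergraph matchings with an arithmetic packing theorem for Specht modules.
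\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Overview}

An optimization bound describes the best codes only when some construction comes close to it. This paper supplies such a construction for the intrinsic quantum codes of Kubischta and Teixeira \cite{KTintrinsic,KT}.

Let $V$ be an irreducible unitary representation of $\SU(q)$, and let the group act on the operator space $\LL(V)$ by conjugation. An irreducible type has \emph{order} at most $t$ if it occurs in $\Ad^{\otimes j}$ for some $j\le t$. A subspace of $V$ with projector $P$ has \emph{depth} at least $t+1$ if $PEP\in\CC P$ for every $E$ in an isotypic component of order at most $t$. Below, ``depth $t+1$'' always means depth at least $t+1$. If $V=V_\lambda$ for a Young diagram $\lambda$ with $n$ boxes, such a subspace is an $n$-qudit code of distance at least $t+1$ in every copy of $V_\lambda$ inside $(\CC^q)^{\otimes n}$ \cite{KTintrinsic}. We call $V_\lambda$ a \emph{Schur--Weyl sector}.

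The matrix-valued MacWilliams identity of \cite{KT} leads to a semidefinite program (SDP) for these codes. Write $\Kmax$ for the largest dimension of a code of depth $t+1$ in $V_\lambda$, and $\Ksdp$ for the largest integer $K$ at which the program of \cite[Theorem~2]{KT} is feasible. Thus $\Kmax\le\Ksdp$. In \cite{KT} the bound is shown to be attained in one representation with multiplicities, the $27$-dimensional representation of $\SU(3)$ at depth two. That paper closes with two problems. The first is to find families of representations with exact dual certificates and codes that meet them. The second is to decide how often multiplicity allows better codes than multiplicity-free sectors do. We address both for fixed $\lambda$ and large $q$.

\subsection{Main contribution: codes that meet the bound}

Fix $t\ge1$ and a diagram $\lambda$ with $n\ge2t+1$ boxes. Unless stated otherwise, asymptotic notation refers to $q\to\infty$. Let $\nu$ range over the diagrams with $n-t$ boxes contained in $\lambda$. Write $V_{\lambda/\nu}$ for the skew Schur module, and $f^\nu$, $f^{\lambda/\nu}$ for the numbers of standard tableaux of these shapes. Set
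\[
\Kpack:=\min_\nu\frac{\dim V_\nu}{\dim V_{\lambda/\nu}},
\qquad
\kappa:=\min_\nu\frac{f^\nu}{f^{\lambda/\nu}},
\]
so that
\begin{equation}\label{eq:pack}
\Kpack=(1+o(1))\,\kappa\,\frac{t!}{(n-t)!}\,q^{n-2t}.
\end{equation}

A code of depth $t+1$ has a Knill--Laflamme matrix $\sigma_\nu$ on each $V_{\lambda/\nu}$, defined in Section~\ref{sec:packing}. We call the code \emph{nondegenerate} if all of these matrices are invertible. Its dimension is then at most $\Kpack$. A sequence of codes indexed by $q$ is \emph{asymptotically nondegenerate} if $\rank\sigma_\nu=(1-o(1))\dim V_{\lambda/\nu}$ for every $\nu$.

\begin{theorem}[Existence in every sector]\label{thm:exist}
For every $t\ge1$ and every diagram $\lambda$ with $n\ge2t+1$ boxes, there is an asymptotically nondegenerate sequence of codes of depth $t+1$ in $V_\lambda$ with dimension $(1-o(1))\Kpack$. Every asymptotically nondegenerate sequence has dimension at most $(1+o(1))\Kpack$.
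\end{theorem}

These codes satisfy the Knill--Laflamme conditions exactly, on the full isotypic components. The second theorem removes the nondegeneracy assumption from the upper bound for large classes of diagrams. We extend $\lambda$ by rows of length zero.

\begin{theorem}[Asymptotic sharpness of the SDP]\label{thm:sharp}
Let $t\ge1$ and $n\ge2t+1$. Suppose that $\lambda$ or its transpose satisfies one of the following conditions.
\begin{itemize}
\item[(a)] It has a single row.
\item[(b)] We have $t=1$, and no difference $\lambda_i-\lambda_{i+1}$ equals $1$.
\item[(c)] For some $\delta>0$, every nonzero row has $\lambda_i-\lambda_{i+1}\ge\delta n$, and $n\ge n_0(t,\delta)$.
\end{itemize}
Then $\Ksdp\le\Kpack$ for all sufficiently large $q$, and consequently
\[
\Kmax\sim\Ksdp\sim\kappa\,\frac{t!}{(n-t)!}\,q^{n-2t}.
\]
\end{theorem}

Here $n_0(t,\delta)$ is a constant provided by the proof. Among diagrams with $\ell$ rows and $n$ boxes, the proportion with some gap below $\delta n$ has upper limit $O_\ell(\delta)$ as $n\to\infty$. Hence, for fixed $t$ and $\ell$, case (c) covers a proportion of these diagrams tending to one. For $\ell\ge2$ all of them have multiplicities in $\LL(V_\lambda)$.

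Section~\ref{sec:examples} gives two infinite families in which $\Kmax=\Ksdp$ exactly, and shows that multiplicity is an exponential advantage in almost every sector. It also shows that degenerate codes exceed $\Kpack$ for $\lambda=(4,1)$ and $t=2$, so Theorem~\ref{thm:sharp} cannot hold for all diagrams. We do not determine the degenerate optimum for every diagram. The proof of Theorem~\ref{thm:exist} is probabilistic and gives no practical threshold for $q$.

\subsection{Relation to prior work}

Linear programming bounds for multiplicity-free representations were developed by Bumgardner \cite{Bumgardner} and Okada \cite{Okada}. The semidefinite version is that of \cite{KT}. Most later work concerns permutation-invariant codes, for which $\lambda=(n)$. Zhang and Chen \cite{ZC} determine their minimum length up to constant factors at fixed logical dimension, and further lower bounds on the length are given by van Meer et al.\ \cite{vanMeer} and Barg \cite{Barg}. Kubischta and Teixeira \cite{KTedge} construct $((4,q,2))_q$ codes and prove that length four is minimal for logical dimension $q$. These works minimize the length. Here the length is fixed and the dimension is maximized.

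Earlier constructions separate the supports of the codewords and then balance the diagonal errors, either by Tverberg's theorem \cite{KLV,Bumgardner,AAB} or by edge-colorings \cite{KTedge}. Disjoint block designs serve as codewords in the jump codes of Beth et al.\ \cite{Beth}. Our combinatorial layer descends from these ideas. It also uses polynomial quantum codes \cite{CGL}, the existence of Steiner systems \cite{Keevash,GKLO}, and the matching method of R\"odl \cite{Rodl,Kahn}. Our upper bounds compare complementary subsystems, as does the quantum Singleton bound \cite{Rains}, and Proposition~\ref{prop:row} uses degradability in the sense of Devetak and Shor \cite{DS}.

Support separation treats a typical weight space of $V_\lambda$ as a single state, although its dimension is $f^\lambda$. The main new step is Proposition~\ref{prop:frame}, which makes this internal space available for packing with asymptotically no loss. The second is the certificate of Appendix~\ref{app:generic}, which does not rely on degradability.

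\subsection{Permutation-invariant codes as a special case}

For $\lambda=(n)$ we have $\kappa=1$, and depth coincides with qudit distance \cite[Appendix~B]{KT}. Theorem~\ref{thm:sharp}(a) therefore gives the following.

\begin{corollary}
Fix $d\ge2$ and $n\ge2d-1$. As $q\to\infty$, the largest permutation-invariant code of length $n$ and distance at least $d$ has dimension
\[
(1+o(1))\,\frac{(d-1)!}{(n-d+1)!}\,q^{n-2d+2}.
\]
\end{corollary}

The quantum Singleton bound is $q^{n-2d+2}$, so the factorial ratio is the asymptotic cost of permutation symmetry. For comparison, assigning a separate set of levels to each qudit of a quantum MDS code, in the manner of \cite{ZC}, gives dimension about $(q/n)^{n-2d+2}$. For fixed $d$ the optimum is larger by a factor $e^{n-o(n)}$ as $n$ grows.

\section{Packing and Semidefinite Bounds}

Put $s:=n-t$, so that $s>t$, and write $H_n:=(\CC^q)^{\otimes n}$. Operator norms $\|\cdot\|$ without a subscript are Hilbert--Schmidt norms. Standard facts about the symmetric group $\Sg_n$ are taken from \cite{JK}.

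\subsection{Schur--Weyl sectors and their errors}

For a unitary $\Sg_n$-module $M$, define
\[
V_M:=(M\otimes H_n)^{\Sg_n}
=\{\psi:[q]^n\to M\mid \psi(gz)=g\psi(z)\text{ for all }g\in\Sg_n\}.
\]
Its dimension is $(1+o(1))(\dim M)\,q^n/n!$. Let $S=S^\lambda$ be the Specht module of $\lambda$. Then $V_S=V_\lambda$.

Let $\Sg_s$ act on the first $s$ sites and $\Sg_t$ on the last $t$. Restriction to $\Sg_s\times\Sg_t$ gives
\begin{equation}\label{eq:branch}
S=\bigoplus_\nu S^\nu\otimes M_\nu,
\qquad \dim M_\nu=f^{\lambda/\nu},
\qquad V_{M_\nu}=V_{\lambda/\nu}.
\end{equation}
This proves \eqref{eq:pack}. The commutant of $\Sg_s$ in $\LL(S)$ is
\[
\cA:=\bigoplus_\nu I\otimes\LL(M_\nu),
\]
and it contains the action of $\Sg_t$.

\begin{lemma}[Detection criterion]\label{lem:KL}
Let $\psi_1,\dots,\psi_K\in V_\lambda$ be nonzero. Suppose that for all $a\in\cA$ and $u,u'\in[q]^t$,
\begin{equation}\label{eq:KL}
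\sum_{y\in[q]^s}\langle\psi_i(y,u),a\,\psi_j(y,u')\rangle=\delta_{ij}\,c(a,u,u')
\end{equation}
with $c$ independent of $i,j$. Then these vectors span a $K$-dimensional code of depth $t+1$.
\end{lemma}

\begin{proof}
Taking $a=I$ and summing over $u=u'$ shows that the vectors are orthogonal and have equal norms.

Every type of order at most $t$ occurs in $\LL(H_t)\cong(\mathbf1\oplus\Ad)^{\otimes t}$. The errors to be detected are therefore spanned by the images of equivariant maps
\[
\LL(H_t)\to\LL(V_\lambda)\subseteq\LL(S)\otimes\LL(H_n).
\]
By Schur--Weyl duality, the equivariant maps $\LL(H_t)\to\LL(H_n)$ are spanned by pairings of tensor indices. Each pairing joins at least $s$ upper output indices to lower output indices. Hence each error is a sum of compressions to $V_\lambda$ of operators
\[
b\otimes g(I\otimes O)g',
\qquad b\in\LL(S),\quad g,g'\in\Sg_n,\quad O\in\LL(H_t).
\]
Vectors of $V_\lambda$ are $\Sg_n$-invariant, so this operator has the same compression as $g^{-1}bg'^{-1}\otimes I\otimes O$. Averaging under conjugation by $\Sg_s$ preserves the compression and moves the first factor into $\cA$. For $O=|u\rangle\langle u'|$ the resulting matrix elements are those of \eqref{eq:KL}.
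\end{proof}

\subsection{The packing bound}\label{sec:packing}

A \emph{splitting} of an irreducible representation $V$ is an equivariant isometry $\iota:V\to V'\otimes W$ such that all types in $\LL(W)$ have order at most $t$. For an orthonormal basis $\{|i\rangle\}$ of $W$, put $F_i:=(I\otimes\langle i|)\iota$. The products $F_i^\dagger F_j$ lie in the components of order at most $t$. A $K$-dimensional code of depth $t+1$ therefore satisfies $PF_i^\dagger F_jP=\sigma_{ij}P$ for some matrix $\sigma$. Applying the $F_i$ to an orthonormal basis of the code gives vectors in $V'$ with Gram matrix $\sigma\otimes I_K$, and so
\begin{equation}\label{eq:rank}
K\rank\sigma\le\dim V'.
\end{equation}

Let $\pi_\nu$ project onto the $\nu$-summand of \eqref{eq:branch}, and put $p_\nu:=f^\nu f^{\lambda/\nu}/f^\lambda$. Averaging over $\Sg_n$ shows that any $b\in\LL(S)$ compresses to the scalar $\Tr(b)/f^\lambda$ on $V_\lambda$. Thus
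\[
\iota_\nu:=p_\nu^{-1/2}\pi_\nu:V_\lambda\to V_\nu\otimes V_{\lambda/\nu}
\]
is a splitting. We define $\sigma_\nu$ to be its Knill--Laflamme matrix. Inequality \eqref{eq:rank} now proves the second assertion of Theorem~\ref{thm:exist}.

\subsection{From splittings to dual certificates}

We recall the part of the SDP that we need. For each type $\xi$ in $\LL(V)$, choose orthonormal operators $E_i^\alpha$, where $\alpha$ labels the copies of $\xi$ and $i$ labels matching bases of these copies. The two families
\[
\Pi_{\xi\alpha\beta}(X)=\sum_i\langle E_i^\alpha,X\rangle E_i^\beta,
\qquad
\mathrm{Twirl}_{\xi\alpha\beta}(X)=\sum_i(E_i^\alpha)^\dagger XE_i^\beta
\]
are bases of the algebra of intertwiners of $\LL(V)$. The variables of the SDP are matrices $A_\xi,B_\xi$. The MacWilliams constraint says that a single linear functional $\varphi$ on this algebra satisfies
\[
\varphi(\Pi_{\xi\alpha\beta})=[A_\xi]_{\alpha\beta},
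\qquad
\varphi(\mathrm{Twirl}_{\xi\alpha\beta})=[B_\xi]_{\alpha\beta}.
\]
A feasible point also satisfies $A_\xi\succeq0$ for all $\xi$, $A_{\mathbf1}=K^2/\dim V$, and $A_\xi=KB_\xi$ for $\xi$ of order at most $t$ \cite{KT}.

A splitting defines the complementary channels
\[
\cN(X):=\Tr_W(\iota X\iota^\dagger),
\qquad
\cN_c(X):=\Tr_{V'}(\iota X\iota^\dagger).
\]

\begin{lemma}[Certificate]\label{lem:cert}
Suppose that a splitting satisfies
\begin{equation}\label{eq:cert}
\dim W\,\|\cN_c(X)\|^2\le\dim V'\,\|\cN(X)\|^2
\qquad\text{for all }X\in\LL(V).
\end{equation}
Then $\Ksdp\le\dim V'/\dim W$.
\end{lemma}

\begin{proof}
Fix a feasible point with parameter $K\ge1$. A positive semidefinite intertwiner is a sum of terms $\sum_{\alpha,\beta}\bar c_\alpha c_\beta\Pi_{\xi\alpha\beta}$, and $\varphi$ takes the value $c^\dagger A_\xi c\ge0$ on each term. So $\varphi$ is positive.

Let $\{O\}$ be an orthonormal basis of $\LL(W)$. Then
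\[
\cN_c^\dagger\cN_c(X)=\sum_O\langle\cN_c^\dagger O,X\rangle\,\cN_c^\dagger O,
\qquad
\cN^\dagger\cN(X)=\sum_O(\cN_c^\dagger O)^\dagger X(\cN_c^\dagger O).
\]
The second sum does not depend on the basis, and it is evaluated using $\cN_c^\dagger(|i\rangle\langle j|)=F_i^\dagger F_j$. Now choose a basis adapted to an irreducible decomposition of $\LL(W)$. By Schur's lemma, a summand of type $\xi$ has a basis that $\cN_c^\dagger$ maps to operators $\sum_\alpha c_\alpha E_i^\alpha$. It contributes $c^\dagger A_\xi c$ to $\varphi(\cN_c^\dagger\cN_c)$ and $c^\dagger B_\xi c$ to $\varphi(\cN^\dagger\cN)$. All these types are detected, so
\[
\varphi(\cN_c^\dagger\cN_c)=K\varphi(\cN^\dagger\cN).
\]
By \eqref{eq:cert} and positivity, $(\dim V'-K\dim W)\,\varphi(\cN^\dagger\cN)\ge0$. Finally, $\cN^\dagger\cN$ dominates a positive multiple of the projector onto $\CC I$, and $A_{\mathbf1}>0$. Hence $\varphi(\cN^\dagger\cN)>0$.
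\end{proof}

\subsection{Row and column certificates}

\begin{proposition}\label{prop:row}
Let $\lambda$ be any diagram with at most $q$ rows. Suppose that deleting $2t$ boxes from one row leaves a Young diagram, and let $\nu$ be obtained by deleting $t$ boxes from that row. Then
\[
\Ksdp\le\frac{\dim V_\nu}{\dim\Sym^t(\CC^q)}.
\]
The same holds for a column, with $\bigwedge^t\CC^q$ in place of $\Sym^t(\CC^q)$.
\end{proposition}

\begin{proof}
Let $W$ be the indicated symmetric or exterior power, and let $\rho$ be the diagram left after deleting $2t$ boxes. Pieri's rule gives equivariant isometries $\iota:V_\lambda\to V_\nu\otimes W$ and $\jmath:V_\nu\to V_\rho\otimes W$. It also shows that $V_\lambda$ occurs exactly once in $V_\rho\otimes W\otimes W$. Exchanging the two copies of $W$ therefore changes $(\jmath\otimes I)\iota$ by at most a sign. Consequently
\[
\cN_c=\mathcal D\circ\cN,
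\qquad
\mathcal D(Y):=\Tr_{V_\rho}(\jmath Y\jmath^\dagger).
\]
Since $W$ is irreducible, $\mathcal D(I)=(\dim V_\nu/\dim W)I$. The Schwarz inequality for the unital completely positive map $\mathcal D^\dagger$ gives
\[
\|\mathcal D^\dagger(O)\|^2\le\Tr\mathcal D^\dagger(O^\dagger O)=\frac{\dim V_\nu}{\dim W}\|O\|^2 .
\]
The map $\mathcal D$ has the same norm as its adjoint, so \eqref{eq:cert} holds.
\end{proof}

In cases (a) and (b) of Theorem~\ref{thm:sharp}, this proposition applies to every $\nu$ and gives $\Ksdp\le\Kpack$. Case (c) is treated in Appendix~\ref{app:generic}. For $q=3$, $\lambda=(4,2)$ and $t=1$, the proposition gives $15/3=5$, the bound obtained in \cite{KT} by an explicit matrix computation.

\section{Packing in the Specht Module}

The codewords of Section~\ref{sec:construction} carry vectors of $S\otimes\CC^D$. Each such vector is tested once for every choice of $t$ sites out of $n$, by conjugates of $\cA$ that need not commute. To pass all these tests together, we need a \emph{finite} $\Sg_n$-invariant set of vectors that is covered evenly by almost maximal $\cA$-orthogonal families. This section constructs one.

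\subsection{Frames and profiles}

Specht modules are defined and absolutely irreducible over $\QQ$. Fix a rational form $S_\QQ\subset S$ on which the invariant inner product is rational. The decomposition \eqref{eq:branch} and the algebra $\cA$ are then defined over $\QQ$. On each summand the inner product is a tensor product of positive definite rational forms.

A \emph{frame} of \emph{energy} $E>0$ is an $r\times D$ matrix $U=(u_{j\omega})$, with each entry a root of unity times a vector of $S_\QQ$, such that
\begin{equation}\label{eq:frame}
\sum_{\omega=1}^D\langle u_{j\omega},a\,u_{j'\omega}\rangle=\delta_{jj'}\,E\Tr(a)
\qquad\text{for all }a\in\cA.
\end{equation}
Its \emph{rate} is $r/D$. It is \emph{rational} if its entries lie in $S_\QQ$. The \emph{profile} of a frame, or of one row, is the counting measure of its nonzero entries modulo roots of unity. This is a finitely supported measure on $(S_\QQ\setminus\{0\})/\pm1$.

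\begin{proposition}[Frames with invariant profile]\label{prop:frame}
For every $\varepsilon>0$ and every sufficiently large $D$, there is a frame with $D$ columns and rate greater than $\kappa-\varepsilon$ whose rows all have the same $\Sg_n$-invariant profile.
\end{proposition}

We may assume $\varepsilon<\kappa$. The proof uses three operations. A block-diagonal sum of frames of equal energy is a frame. Zero columns may be appended to a frame. Tensoring with the Fourier matrix $\mathsf F_T=(e^{2\pi i jl/T})_{j,l}$ preserves the rate, multiplies the energy by $T$, and multiplies the profile by $T^2$.

For a finitely supported measure $\mu$, put
\[
\Sigma(\mu):=\sum_v\mu(v)\,|v\rangle\langle v|,
\qquad
e(\mu):=\Tr\Sigma(\mu)/f^\lambda .
\]
Call $\mu$ \emph{balanced} if $\Tr(a\Sigma(\mu))=e(\mu)\Tr(a)$ for all $a\in\cA$. The profile of a frame is balanced, with $e(\mu)=rE$. If $\mu$ is $\Sg_n$-invariant, then $\Sigma(\mu)$ is scalar by Schur's lemma, so $\mu$ is balanced. We write $\Sigma(U)$ for $\Sigma$ of the profile of $U$.

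\subsection{A rational frame}

\begin{lemma}\label{lem:rational}
There is a rational frame $U_2$ of rate greater than $\kappa-\varepsilon$ with the following properties.
\begin{itemize}
\item[(1)] The operator $\Sigma(U_2)$ is scalar.
\item[(2)] Its entries lie in an $\Sg_n$-invariant lattice $\Lambda\subset S_\QQ$, which is generated by entries that are the only nonzero entry of their column.
\item[(3)] Its numbers of rows and of columns are both orders of real Hadamard matrices.
\end{itemize}
\end{lemma}

\begin{proof}
Take $D_0$ large and $r_0=\lfloor\kappa D_0\rfloor-3$, so that $r_0f^{\lambda/\nu}+3\le D_0f^\nu$ for all $\nu$. Let $\{m_{\nu i}\}_i$ be a rational orthogonal basis of $M_\nu$. A positive definite rational quadratic form in at least four variables represents every positive rational number \cite[Chapter~IV]{Serre}. We can therefore choose, one at a time, mutually orthogonal vectors
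\[
x_{j\nu i}\in S^\nu_\QQ\otimes\QQ^{D_0},
\qquad
\|x_{j\nu i}\|^2=f^\nu/\|m_{\nu i}\|^2,
\qquad 1\le j\le r_0 .
\]
The vectors $\sum_{\nu,i}x_{j\nu i}\otimes m_{\nu i}\in S_\QQ\otimes\QQ^{D_0}$ are the rows of a frame $U_0$ of energy $1$. Its rate exceeds $\kappa-\varepsilon$ for large $D_0$.

Let $U_1:=\bigoplus_{g\in\Sg_s}gU_0$. This frame has the same energy and rate. The operator $\Sigma(U_1)$ commutes with $\Sg_s$, so it lies in $\cA$. Since the profile is balanced, $\Sigma(U_1)$ is scalar.

Next fix $0\ne v_0\in S_\QQ$ and a large integer $N$. Form a single row $w$ with entries $gv/N$, for $g\in\Sg_n$ and $v$ an entry of $U_1$, followed by entries $z_i\,gv_0$, for $g\in\Sg_n$ and $1\le i\le4$. Its profile is invariant. By the four-square theorem we can choose $z_i\in\QQ$ so that $\Sigma(w)=I$. Then $w$ is a frame of energy $1$. Its entries generate an invariant lattice $\Lambda$ containing all entries of $U_1$.

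By Paley's construction \cite{Paley}, $p+1$ is a Hadamard order for each prime $p\equiv3\pmod4$, and the ratio of consecutive such primes tends to one. Take the sum of $b$ copies of $U_1$, with $b\to\infty$. Add at least one and at most $o(b)$ copies of $w$ to reach a Hadamard number of rows. Then add $o(b)$ zero columns to reach a Hadamard number of columns. For large $b$ the result has all the stated properties.
\end{proof}

\subsection{Approximate invariance}

For a measure $\mu$, let $\mu^+(v):=\max_{g\in\Sg_n}\mu(gv)$. This is an invariant measure with $\mu^+\ge\mu$.

\begin{lemma}\label{lem:approx}
For every $\varepsilon'>0$ there is a rational frame $U_3$, with the same rate as $U_2$, whose profile $\mu$ satisfies $e(\mu^+-\mu)\le\varepsilon'e(\mu)$.
\end{lemma}

\begin{proof}
Let $U_2=(u_{j\omega})$ have size $r_2\times D_2$, and let $\tau\ge2$ be a power of two. Choose Hadamard matrices $\mathsf H,\mathsf H'$ of orders $\tau r_2$ and $\tau D_2$. For sign vectors $\alpha,\beta$, the matrix
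\[
\mathsf H\,\diag(\alpha)\,U_2^{\oplus\tau}\,\diag(\beta)\,\mathsf H'
\]
is a rational frame whose energy does not depend on the signs. Let $U_3$ be the block-diagonal sum of these frames over all $\alpha,\beta$.

When the signs are uniformly random, each entry of this matrix is distributed as a sum of $\tau$ independent copies of
\[
Y=\sum_{j,\omega}\alpha_j\beta_\omega\,u_{j\omega}.
\]
Let $p_\tau$ be the law of that sum. The profile of $U_3$ is proportional to the image of $p_\tau$ on nonzero vectors modulo sign.

The variable $Y$ is symmetric, with scalar covariance $\Sigma(U_2)$. For an independent copy $Y'$, the sum $Y+Y'$ has the same law as $Y-Y'$ and takes values in $2\Lambda$. It equals $0$ with positive probability. If $v$ is the only nonzero entry of its column, flipping the sign of that column shows that $Y-Y'$ also equals $2v$ with positive probability. Hence $p_\tau$ is the law after $\tau/2$ steps of a symmetric, aperiodic, irreducible, finite-range random walk on $2\Lambda$. Write $f=f^\lambda$. The local central limit theorem \cite[Chapter~2]{LL} gives constants $c_1,c_2>0$ such that
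\[
p_\tau(v)=\tau^{-f/2}\bigl(c_1e^{-c_2\|v\|^2/\tau}+o(1)\bigr)
\qquad(\tau\to\infty),
\]
uniformly in $v\in2\Lambda$.

Both the lattice and the Gaussian term are $\Sg_n$-invariant. Thus $p_\tau^+-p_\tau=o(\tau^{-f/2})$ uniformly. For fixed $R$, the $O(\tau^{f/2})$ lattice points with $\|v\|\le R\sqrt\tau$ contribute $o(\tau)$ to
\[
\sum_v\|v\|^2\bigl(p_\tau^+(v)-p_\tau(v)\bigr).
\]
The fourth moment of $p_\tau$ is $O(\tau^2)$, and $p_\tau^+(v)\le\sum_gp_\tau(gv)$. The remaining points therefore contribute $O(\tau/R^2)$, with a constant independent of $R$. So the whole sum is $o(\tau)$. On the other hand, $\sum_v\|v\|^2p_\tau(v)=\tau\Tr\Sigma(U_2)$. A sufficiently large $\tau$ proves the lemma.
\end{proof}

\subsection{Exact invariance}

\begin{proof}[Proof of Proposition~\ref{prop:frame}]
Let $U_3$ have size $r_3\times D_3$, energy $E$ and profile $\mu$. The measure $\eta:=\mu^+-\mu$ is nonnegative, integer-valued and balanced. We will supply it using few additional columns.

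Put $\Delta:=\dim\cA$. Being balanced is a system of rational homogeneous linear equations of rank at most $\Delta-1$, because the equation for $a=I$ is vacuous. Consider the cone of nonnegative balanced measures on the support of $\eta$. Its extreme rays are rational, and each is supported on at most $\Delta$ points. We can therefore write
\[
\eta=\sum_iw_i\eta_i,
\]
where each $\eta_i$ is a nonnegative rational balanced measure on at most $\Delta$ points, $e(\eta_i)=E$, and $w_i\in\QQ_{>0}$. Lemma~\ref{lem:approx} gives $\sum_iw_i=e(\eta)/E\le\varepsilon'r_3$.

Choose a positive integer $T$ making every $T\eta_i$ integer-valued. Then choose a positive integer $T'$ such that each $N_i:=T'Tw_i$ is an integer divisible by all nonzero values of $T\eta_i$. For $v$ in the support of $\eta_i$, take the $N_i\times N_i$ block-diagonal matrix with blocks $\mathsf F_{T\eta_i(v)}$ and multiply its entries by $v$. Place these matrices side by side. Since $\eta_i$ is balanced, the result is a frame of energy $TE$. It has $N_i$ rows, at most $\Delta N_i$ columns, and profile $N_iT\eta_i$.

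Let $U_4$ be the block-diagonal sum of these frames and $T'$ copies of $U_3\otimes\mathsf F_T$. Its profile is
\[
T'T^2(\mu+\eta)=T'T^2\mu^+,
\]
which is invariant. Its rate is at least $r_3/(D_3+\Delta\varepsilon'r_3)$. Since $r_3/D_3$ is the rate of $U_2$, this exceeds $\kappa-\varepsilon$ when $\varepsilon'$ is small.

It remains to give each row the profile of the whole frame. Let $U_4=(u_{j\omega})$ have $r$ rows, indexed by $\mathbb Z_r$, and define
\[
u'_{(j,l),(\omega,b)}:=e^{2\pi i\,lb/r}\,u_{j+b,\,\omega},
\qquad j,l,b\in\mathbb Z_r .
\]
Summing first over $\omega$ and then over $b$ verifies \eqref{eq:frame}. The rate is unchanged, and every row has the profile of $U_4$. Block-diagonal sums of this frame, padded with zero columns, give all sufficiently large $D$.
\end{proof}

\begin{corollary}[Packets]\label{cor:packets}
For every $\varepsilon>0$ and all sufficiently large $D$, there are a finite $\Sg_n$-invariant set $\cX\subset S\otimes\CC^D$, a number $E>0$, an integer $r>(\kappa-\varepsilon)D$, and a probability distribution on $r$-subsets of $\cX$, called \emph{packets}, such that:
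\begin{itemize}
\item[(1)] $\langle c,ac\rangle=E\Tr(a)$ for all $c\in\cX$ and $a\in\cA$;
\item[(2)] $\langle c,ac'\rangle=0$ for all $a\in\cA$ and all distinct $c,c'$ in a common packet;
\item[(3)] each $c\in\cX$ belongs to a random packet with probability $r/|\cX|$.
\end{itemize}
\end{corollary}

\begin{proof}
Take the frame of Proposition~\ref{prop:frame}. Fix a finite group of roots of unity containing $-1$ and all phases in the frame, and let $\Gamma$ be the group of $D\times D$ monomial matrices with these phases. The rows have equal profiles, so they lie in a single $\Gamma$-orbit $\cX$. Their profile is invariant, so $\cX$ is $\Sg_n$-invariant. Define a random packet by applying a uniform element of $\Gamma$ to the set of rows. Properties (1) and (2) follow from \eqref{eq:frame}, and (3) follows from transitivity.
\end{proof}

\section{Construction of the Codes}\label{sec:construction}

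We use two results from combinatorics. A Steiner system $\mathrm S(t,n,m)$ is a family of $n$-subsets of $[m]$, called blocks, such that each $t$-subset lies in exactly one block. For fixed $n>t$, such systems exist for infinitely many $m$ \cite{Keevash,GKLO}. The second result is the Frankl--R\"odl--Pippenger theorem in the weighted form of Kahn.

\begin{lemma}[\cite{Kahn}]\label{lem:nibble}
For every $L$ and $\varepsilon>0$ there is $\beta>0$ with the following property. Suppose the edges of an $L$-uniform hypergraph carry nonnegative weights. Suppose also that the edges through any vertex have total weight at most $1$, and the edges through any two distinct vertices have total weight at most $\beta$. Then there is a matching whose size is at least $1-\varepsilon$ times the total weight.
\end{lemma}

Repeated edges are allowed, since their weights can be added.

\subsection{Patterns and codewords}

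Fix a small $\varepsilon>0$ and a large $m$ for which an $\mathrm S(t,n,m)$ exists. Next fix a prime $h\ge m$ so large that Corollary~\ref{cor:packets} applies with $D=h^{n-2t}$. Finally let $k$ be the largest prime with $mhk\le q$. Only $k$ grows with $q$, and $mhk=(1-o(1))q$. We assume $k\ge m$.

Identify $mhk$ of the $q$ basis labels with $[m]\times\FF_h\times\FF_k$, and call the first coordinate of a label its \emph{class}. Regard $[m]$ as a set of distinct points in each of the two fields. Write $\cP_j(\FF)$ for the polynomials of degree less than $j$, and index the coordinates of $\CC^D$ by
\[
\Omega:=\cP_s(\FF_h)/\cP_t(\FF_h).
\]
Elements of $\cX$ are now functions $\Omega\to S$.

A \emph{pattern} $e=(\mathcal S,x,c)$ consists of a Steiner system $\mathcal S$ on $[m]$, a vector $x\in\FF_k^m$, and an element $c_b\in\cX$ for every ordering $b=(b_1,\dots,b_n)$ of a block of $\mathcal S$. We require $c_{gb}=gc_b$ for $g\in\Sg_n$. Because $\cX$ is invariant, $c_b$ can be chosen freely for one ordering of each block. The codeword $\psi_e\in V_\lambda$ is defined by
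\begin{equation}\label{eq:codeword}
\psi_e\Bigl(\bigl(b_i,\;Q(b_i),\;x_{b_i}+R(b_i)\bigr)_{i=1}^n\Bigr):=c_b([Q])
\end{equation}
for all ordered blocks $b$, all $Q\in\cP_s(\FF_h)$ and all $R\in\cP_t(\FF_k)$. All other values are zero.

A \emph{slot} is a quadruple $(F,\bar x,I,c)$. Here $F,I\subset[m]$ are disjoint sets of sizes $s,t$, the element $\bar x$ lies in $\FF_k^F/\cP_t(\FF_k)|_F$, and $c\in\cX$. A pattern \emph{uses} this slot if $F\cup I$ is one of its blocks, $x|_F$ represents $\bar x$, and $c=c_b$ for the ordering $b$ that lists $F$ increasingly and then $I$ increasingly. Every pattern uses exactly
\[
L:=\binom mt
\]
slots, one for each $I$. These slots have distinct sets $F$, since two blocks share fewer than $t$ points.

An \emph{allocation} assigns to every pair $(F,\bar x)$ one $t$-set disjoint from $F$ and one packet. The slot $(F,\bar x,I,c)$ is \emph{open} if $I$ is the assigned set and $c$ belongs to the assigned packet. The number of open slots is always
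\begin{equation}\label{eq:open}
\binom ms\,k^{n-2t}\,r .
\end{equation}

\subsection{The Knill--Laflamme conditions}

\begin{lemma}\label{lem:code}
Fix an allocation. Suppose that $K$ patterns use only open slots and that no two use the same slot. Then their codewords span a $K$-dimensional code of depth $t+1$, and
\[
\rank\sigma_\nu\ge f^{\lambda/\nu}\binom mt(hk)^t
\qquad\text{for every }\nu .
\]
\end{lemma}

\begin{proof}
We evaluate the sum in \eqref{eq:KL} for two of the patterns, $e$ and $e'$. It vanishes unless each of $u,u'$ consists of identified labels from $t$ distinct classes. Since $\psi_e(y,gu)=g\psi_e(y,u)$ for $g\in\Sg_t$, and $\Sg_t$ acts inside $\cA$, we may assume that $u,u'$ list their sets of classes $I,I'$ increasingly. Since $a$ commutes with $\Sg_s$, we may also restrict to those $y$ that list their set of classes $F$ increasingly, and multiply by $s!$. Write $y=(F,y_h,y_k)$, with $y_h\in\FF_h^F$ and $y_k\in\FF_k^F$.

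Fix $(F,y_k)$ and suppose that some term is nonzero. Then $e$ uses a slot $(F,[y_k],I,c)$ and $e'$ uses a slot $(F,[y_k],I',c')$. Both slots are open. Hence $I=I'$, and $c,c'$ lie in one packet.

Each $y_h$ is the restriction of a unique $Q\in\cP_s(\FF_h)$. The corresponding term vanishes unless $Q|_I$ gives the $\FF_h$-coordinates of both $u$ and $u'$. Evaluation $\cP_t(\FF_h)\to\FF_h^I$ is bijective, so the polynomials with prescribed values on $I$ represent each element of $\Omega$ once. The sum over $y_h$ is therefore $\langle c,ac'\rangle$.

If $e\ne e'$, their slots differ, so $c\ne c'$ and this inner product is zero.

If $e=e'$, the set $I$ determines its block and hence $F$. The $\FF_k$-coordinates of $u$ determine $R$ in \eqref{eq:codeword}, and so they determine $y_k$ and the $\FF_k$-coordinates of $u'$. Thus nothing contributes when $u\ne u'$, and exactly one pair $(F,y_k)$ contributes when $u=u'$. Altogether the sum equals
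\[
\delta_{ee'}\,\delta_{uu'}\,s!\,E\Tr(a),
\]
and Lemma~\ref{lem:KL} applies.

Finally, let $a$ run through the matrix units of $\LL(M_\nu)$. The last formula exhibits a nonzero scalar principal submatrix of $\sigma_\nu$, with $f^{\lambda/\nu}$ rows for each of the $\binom mt(hk)^t$ increasing tuples $u$.
\end{proof}

\subsection{An almost perfect family of patterns}

\begin{lemma}\label{lem:count}
For all sufficiently large $k$, some allocation admits a family as in Lemma~\ref{lem:code} with
\[
K\ge(1-3\varepsilon)\,r\,k^{n-2t}\binom ms\Big/\binom mt .
\]
\end{lemma}

\begin{proof}
Choose a random pattern $\mathbf e$ by relabeling a fixed Steiner system uniformly, choosing $x$ uniformly, and choosing $c_b$ uniformly for one ordering of each block, all independently. By the invariance of $\cX$, every $c_b$ is uniform. Hence each slot is used with the same probability, say $p$.

Choose an allocation at random, independently at each pair $(F,\bar x)$, using a uniform $t$-set and a random packet. Each slot is open with probability
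\[
\theta=\frac{r}{|\cX|\binom{m-s}{t}},
\]
which does not depend on $k$.

Consider the hypergraph whose vertices are the open slots and whose edges are the patterns using only open slots. Give the edge $e$ the weight
\[
(1-\varepsilon)\,p^{-1}\theta^{1-L}\Pr(\mathbf e=e).
\]
The total weight at an open slot $v=(F,\bar x,I,c)$ is
\[
d(v):=(1-\varepsilon)\,\theta^{1-L}
\Pr_{\mathbf e}(\text{the other slots of }\mathbf e\text{ are open}\mid\mathbf e\text{ uses }v).
\]
We use this formula to define $d(v)$ for every slot. The other $L-1$ slots of a pattern depend on distinct entries of the allocation, so $d(v)$ has expectation $1-\varepsilon$.

For an $s$-set $F'\ne F$ and any coset $\bar x'$, we claim that
\begin{equation}\label{eq:codegree}
\Pr_{\mathbf e}\bigl([x|_{F'}]=\bar x'\mid\mathbf e\text{ uses }v\bigr)\le1/k .
\end{equation}
Pick $b\in F'\setminus F$. Under the conditioning, $x_b$ is uniform and independent of the other coordinates. Different values of $x_b$ give different cosets, because a polynomial of degree less than $t$ that vanishes at $s-1\ge t$ points is zero. This proves \eqref{eq:codegree}.

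The allocation entries with first coordinate $F$ do not affect $d(v)$. Changing the entry at $(F',\bar x')$, with $F'\ne F$, changes $d(v)$ by at most $\theta^{1-L}$ times the probability in \eqref{eq:codegree}. These probabilities sum to at most $\binom ms$, so their squares sum to $O(1/k)$. The bounded differences inequality \cite{McD} now gives
\[
\Pr\bigl(|d(v)-(1-\varepsilon)|>\varepsilon\bigr)\le2e^{-ck}
\]
for a constant $c>0$ independent of $k$. There are $O(k^{n-2t})$ slots. For large $k$, some allocation therefore has $1-2\varepsilon\le d(v)\le1$ for all $v$.

Fix this allocation. Two distinct slots with the same $F$ lie in no common edge. For any other pair, \eqref{eq:codegree} bounds the common weight by $\theta^{1-L}/k$, which tends to zero. The total edge weight is at least $(1-2\varepsilon)/L$ times the number \eqref{eq:open}. Lemma~\ref{lem:nibble} gives the required matching.
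\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
For large $m$ we have $\binom ms/\binom mt\ge(1-\varepsilon)(t!/s!)\,m^{n-2t}$. Also $r>(\kappa-\varepsilon)h^{n-2t}$. Lemmas~\ref{lem:code} and~\ref{lem:count} give, for all large $q$, a code of depth $t+1$ and dimension at least
\[
(1-4\varepsilon)(\kappa-\varepsilon)\frac{t!}{s!}(mhk)^{n-2t}.
\]
Recall that $mhk=(1-o(1))q$. The rank estimate in Lemma~\ref{lem:code} gives
\[
\frac{\rank\sigma_\nu}{\dim V_{\lambda/\nu}}\ge(1-o(1))\frac{t!}{m^t}\binom mt .
\]
Letting $\varepsilon\to0$ and $m\to\infty$ sufficiently slowly with $q$ proves the first assertion. The second was proved in Section~\ref{sec:packing}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Proposition~\ref{prop:row} and Proposition~\ref{prop:generic} below give $\Ksdp\le\Kpack$ for large $q$. By Theorem~\ref{thm:exist},
\[
(1-o(1))\Kpack\le\Kmax\le\Ksdp\le\Kpack .
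\qedhere
\]
\end{proof}

\section{Examples with and without Multiplicity}\label{sec:examples}

\subsection{Exactly optimal fermionic codes}

For exterior powers the Specht module is one-dimensional, and exact designs remove the error term.

\begin{proposition}
Fix $t\ge1$ and $n\ge2t+1$. If $q$ is sufficiently large and $q\equiv n\pmod{\operatorname{lcm}(1,\dots,n)}$, then at depth $t+1$ in $\bigwedge^n\CC^q$,
\[
\Kmax=\Ksdp=\binom q{n-t}\Big/\binom qt .
\]
\end{proposition}

\begin{proof}
Proposition~\ref{prop:row} gives the upper bound. For these $q$, Keevash \cite{KeevashII} proves that the $n$-subsets of $[q]$ have a complete resolution. This is a partition into systems $\mathrm S(n-1,n,q)$, each of which is partitioned into systems $\mathrm S(n-2,n,q)$, and so on. In particular, some $\mathrm S(s,n,q)$ is partitioned into $\binom qs/\binom qt$ systems $\mathrm S(t,n,q)$.

For each part, take the sum of the basis wedge products indexed by its blocks. An $s$-set lies in only one block of the large system. So the sum in \eqref{eq:KL} vanishes unless $i=j$ and $u'$ is a reordering of a tuple $u$ with distinct entries. In that case exactly one block of the $i$th part contributes, and its contribution is independent of $i$.
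\end{proof}

\subsection{Exactly optimal codes in $(2,0,\dots,0,2)$}

The next family contains the higher-rank analogues of the $\SU(3)$ example of \cite{KT}. The adjoint type has multiplicity two in each of them. The codes come from the subgroup method of \cite{KTtwisted}.

\begin{proposition}
Let $q\ge4$ be a power of two, and let $V$ have Dynkin labels $(2,0,\dots,0,2)$. At depth two,
\[
\Kmax=\Ksdp=\tfrac12(q-1)(q+2).
\]
\end{proposition}

\begin{proof}
Here $\lambda=(4,2,\dots,2,0)$. Deleting a box from the first row gives the traceless part of $\CC^q\otimes\Sym^2(\CC^q)^*$, of dimension $q^2(q+1)/2-q$. Proposition~\ref{prop:row} gives the upper bound.

For the code, take the vectors of $V$ fixed by the Pauli group on $\log_2q$ qubits. This group fixes no nonzero vector of $\Ad$. Averaging an error $E$ of adjoint type over the group therefore gives $PEP=0$. To find the dimension, use
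\[
\LL(\Sym^2(\CC^q))\cong\mathbf1\oplus\Ad\oplus V .
\]
The $q(q+1)/2$ symmetric Pauli matrices form a basis of $\Sym^2(\CC^q)$ on which the Pauli group acts by distinct characters. The fixed space on the left thus has dimension $q(q+1)/2$. Removing the trivial summand leaves $q(q+1)/2-1$.
\end{proof}

\subsection{A sector where degeneracy helps}

Let $\lambda=(4,1)$ and $t=2$. The diagram $\nu=(3)$ gives $\kappa=1/2$, so $\Kpack\sim q/6$. Let $k$ be the largest prime with $5k\le q$, use the labels $[5]\times\FF_k$, and fix $0\ne v\in S$. For $z\in\FF_k$, let $\psi_z$ take the value $v$ on each tuple $((i,Q(i)))_{i=1}^5$, where $Q\in\cP_3(\FF_k)$ has quadratic coefficient $z$. Extend $\psi_z$ equivariantly, and set it to zero elsewhere.

Three labels determine $Q$, and any two labels from distinct classes are compatible with exactly one $Q$ for each $z$. Hence \eqref{eq:KL} holds, and
\[
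\Kmax\ge(1-o(1))\,q/5 .
\]
Thus the packing bound does not hold for all degenerate codes.

\subsection{Significance of multiplicity}

As $q\to\infty$, the $\lambda$-isotypic component occupies the fraction $(f^\lambda)^2/n!$ of the dimension of $H_n$. This is the Plancherel measure of $\lambda$, and it gives a natural meaning to the question of how often multiplicity helps.

\begin{corollary}
Fix $t\ge1$. As $n\to\infty$, the following holds for a set of diagrams $\lambda$ with $n$ boxes whose Plancherel measure tends to one. For all $q$ sufficiently large in terms of $n$, and every diagram $\rho$ with $n$ boxes for which $\LL(V_\rho)$ is multiplicity-free,
\[
\Kmax(\lambda)\ge(2/\sqrt e)^{\,n-o(n)}\,\Kmax(\rho).
\]
\end{corollary}

\begin{proof}
The module induced from $S^\nu$ to $\Sg_n$ has dimension at most $n^tf^\nu$ and contains $S^\lambda$ with multiplicity $f^{\lambda/\nu}$. Hence $\kappa\ge f^\lambda/n^t$. There are at most $e^{3\sqrt n}$ partitions of $n$, so $f^\lambda\ge e^{-2\sqrt n}\sqrt{n!}$ outside a set of Plancherel measure at most $e^{-\sqrt n}$.

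For $q>n$, Pieri's rule shows that the multiplicity of $\Ad$ in $\LL(V_\rho)$ is the number of removable corners of $\rho$. So $\rho$ is an $a\times b$ rectangle. If $n\ge4t^2$, Proposition~\ref{prop:row} applies to its last row or last column and gives
\[
\Kmax(\rho)\le(1+o(1))\,f^\rho\,\frac{t!}{s!}\,q^{n-2t}.
\]
The hook lengths of $\rho$ are $i+j-1\ge2\sqrt{(i-\frac12)(j-\frac12)}$, for $i\le a$ and $j\le b$. Concavity of the logarithm gives $\prod_{i\le a}(i-\frac12)\ge(a/e)^a$. Their product is therefore at least $(2\sqrt n/e)^n$, and the hook formula yields
\[
f^\rho\le\sqrt{n!}\,(\sqrt e/2)^{\,n-o(n)}.
\]
Comparison with Theorem~\ref{thm:exist} completes the proof.
\end{proof}

Since $2/\sqrt e>1.21$, the advantage found in \cite{KT} for four qutrits becomes typical, and exponentially large, in this regime. It remains open to determine the optimum for shapes such as $(4,1)$, and to find explicit codes that approach $\Kpack$ at moderate $q$.

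\appendices

\section{Dual Certificates for Diagrams with Large Gaps}\label{app:generic}

This appendix verifies \eqref{eq:cert} in case (c) of Theorem~\ref{thm:sharp}. Both sides are expanded into contributions from $j$ sites. The larger subsystem contains each contribution $\binom sj$ times, and the smaller one only $\binom tj$ times.

\subsection{A norm formula}

Call an element of $\LL(H_j)$ \emph{harmonic} if every contraction of an upper index with a lower index annihilates it. Let $M$ be a unitary $\Sg_n$-module and let $X\in\LL(V_M)\subseteq\LL(M)\otimes\LL(H_n)$. For a set $J$ of $j$ sites, obtain $X_J\in\LL(M)\otimes\LL(H_j)$ by tracing out the other sites and projecting the second factor onto the harmonic subspace. Its norm depends only on $j$, and we denote this norm by $\|X_j\|$.

\begin{lemma}\label{lem:norm}
For fixed $n$ and $M$, uniformly in $X\in\LL(V_M)$,
\[
\dim V_M\,\|X\|^2=(1+o(1))\sum_{j=0}^n\frac{q^j}{j!}\binom nj\dim M\,\|X_j\|^2 .
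\]
\end{lemma}

\begin{proof}
Let $\mathfrak m$ be a matching of $n-j$ upper indices with $n-j$ lower indices. Define $C_{\mathfrak m}$ on $\LL(H_n)$ by contracting along $\mathfrak m$, projecting onto the harmonic subspace, and multiplying by $q^{-(n-j)/2}$. Its adjoint is an isometry on the harmonic subspace. The ranges of these adjoints span $\LL(H_n)$. This follows by induction, since the orthogonal complement of the harmonic tensors is spanned by tensors with a Kronecker delta factor.

For $\mathfrak m\ne\mathfrak m'$, evaluate $C_{\mathfrak m}C_{\mathfrak m'}^\dagger$ by superimposing the matchings. If a path joins two input indices or two output indices, harmonicity makes the result zero. Otherwise the matchings have the same size $n-j$ and form at most $n-j-1$ closed loops, each contributing a factor $q$. Thus $\|C_{\mathfrak m}C_{\mathfrak m'}^\dagger\|_{\mathrm{op}}\le1/q$. It follows that
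\[
\sum_{\mathfrak m}C_{\mathfrak m}^\dagger C_{\mathfrak m}=I+O(1/q)
\]
in operator norm.

Apply this to the second factor of $X$. Permuting the upper or the lower indices of $X$ only multiplies its first factor by a unitary. Hence each of the $\binom nj^2(n-j)!$ matchings of size $n-j$ contributes $q^{j-n}\|X_j\|^2$. Multiplying by $\dim V_M\sim(\dim M)q^n/n!$ gives the formula.
\end{proof}

\subsection{The certificate}

\begin{proposition}\label{prop:generic}
For every $t\ge1$ and $\delta>0$ there is $n_0(t,\delta)$ such that, in case (c) of Theorem~\ref{thm:sharp},
\[
\Ksdp\le\dim V_\nu/\dim V_{\lambda/\nu}
\]
for every $\nu$ and all sufficiently large $q$.
\end{proposition}

\begin{proof}
Fix $\nu$ and write $W=V_{\lambda/\nu}$, $\pi=\pi_\nu$, $p=p_\nu$, and $c_0=(\delta/2)^t$. Take $n$ so large that $\delta n>4t$.

\emph{The trivial component.}
Let $\omega$ be the state on $W$ obtained from the maximally mixed state on $V_\lambda$ through $\iota_\nu$. It is $\SU(q)$-invariant. For $b\in\LL(M_\nu)$ commuting with $\Sg_t$, the compression formula of Section~\ref{sec:packing} gives $\Tr(\omega b)=\Tr_{M_\nu}(b)/f^{\lambda/\nu}$. By Schur--Weyl duality, $\omega$ therefore acts on the $V_\mu$-isotypic part of $W$ as the scalar
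\[
\frac{f^\mu}{f^{\lambda/\nu}\dim V_\mu}=\frac{1+o(1)}{\dim W}.
\]
Put $Z:=(\dim W\cdot\omega)^{-1/2}$. We also regard $Z$ as the operator on $M_\nu$ that acts by the same scalars on the corresponding isotypic parts. Then $\|Z-I\|_{\mathrm{op}}=o(1)$.

Since $\Tr(\omega Z^2)=1$, Schur's lemma shows that $\iota:=(I\otimes Z)\iota_\nu$ is a splitting. Both of its channels send the maximally mixed state to the maximally mixed state. So \eqref{eq:cert} is an equality at $X=I$. By equivariance there are no cross terms between $I$ and traceless operators. It remains to treat traceless $X$.

\emph{Reduction to the Specht module.}
For traceless $X$, the operator $X_\emptyset\in\LL(S)$ commutes with $\Sg_n$ and has trace zero, so it vanishes. Let $1\le j\le t$. Let $J$ be the last $j$ of the first $s$ sites, and let $J'$ be the last $j$ of all $n$ sites. Then
\[
\cN(X)_J=(\mathcal R\otimes\mathrm{id})(X_J),
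\qquad
\cN_c(X)_{J'}=(\mathcal R'\otimes\mathrm{id})(X_{J'}),
\]
where
\[
\mathcal R(a):=p^{-1}\Tr_{M_\nu}(Z\pi a\pi Z),
\qquad
\mathcal R'(a):=p^{-1}\Tr_{S^\nu}(Z\pi a\pi Z).
\]
The same identities show that the terms with $j=0$ vanish. Moreover $X_J\in\cA_J\otimes\LL(H_j)$, where $\cA_J\subseteq\LL(S)$ is the commutant of the permutations of the complement of $J$. We claim that, for $n$ large and then $q$ large,
\begin{align}
f^{\lambda/\nu}\|\mathcal R'(a)\|^2&\le\frac2{c_0}\,f^\lambda\|a\|^2
&&\text{for }a\in\LL(S),\label{eq:upper}\\
f^\nu\|\mathcal R(a)\|^2&\ge\frac{c_0}4\,f^\lambda\|a\|^2
&&\text{for }a\in\cA_J.\label{eq:lower}
\end{align}
Transposing $\lambda$ tensors $S$ with the sign character, which preserves all the commutants and projectors involved. The estimates below use only $\|Z-I\|_{\mathrm{op}}=o(1)$ about $Z$. So we may assume that the rows of $\lambda$ itself have large gaps.

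\emph{The upper estimate.}
Delete the last box in row $i$ of a diagram $\eta$, and call the result $\eta^-$. The last $g=\eta_i-\eta_{i+1}$ boxes of that row have hook lengths $g,\dots,1$, so the hook formula gives $f^{\eta^-}/f^\eta\ge g/|\eta|$. During the deletion of at most $2t$ boxes from $\lambda$, each such ratio is at least $\delta/2$. In particular $p\ge c_0$. Using $\|\Tr_{S^\nu}Y\|^2\le f^\nu\|Y\|^2$, we obtain
\[
f^{\lambda/\nu}\|\mathcal R'(a)\|^2\le\|Z\|_{\mathrm{op}}^4\,p^{-1}f^\lambda\|a\|^2,
\]
which gives \eqref{eq:upper}.

\emph{The lower estimate.}
Use Young's orthogonal basis of $S$. Record a standard tableau by its first $n-t-j$ entries together with the word listing the rows of its last $t+j$ entries. All words occur, because the gaps exceed $2t$.

Consider an adjacent transposition among these last entries. If the two entries lie in the same row, it fixes the basis vector. Otherwise their axial distance $z$ satisfies $|z|\ge\delta n-2t$. The transposition then has diagonal coefficient $1/z$ and exchanges the two letters with coefficient $\sqrt{1-z^{-2}}$. Thus any permutation of the last $t+j$ sites acts by permuting the letters, up to an error $O_{t,\delta}(1/n)$ in operator norm.

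An element of $\cA_{J'}$ acts only on the last $j$ letters. It is given by one matrix $a_\gamma$ for each multiset $\gamma$ of $j$ rows, acting on the words with that multiset of letters. Each $a\in\cA_J$ is the conjugate of such an element by a fixed permutation of the last $t+j$ sites. Hence $\|a\|_{\mathrm{op}}=\max_\gamma\|a_\gamma\|_{\mathrm{op}}$. Up to an error $O_{t,\delta}(\|a\|_{\mathrm{op}}/n)$, the operator $a$ applies these matrices to the letters in positions $J$. On $S^\nu\otimes M_\nu$ this approximating operator is $\tilde a\otimes I$, where
\[
\tilde a=\bigoplus_\gamma I_{S^{\nu-\gamma}}\otimes a_\gamma
\]
and $\nu-\gamma$ is obtained by deleting boxes from the rows listed in $\gamma$. The normalized partial trace contracts the operator norm. So for $n$ large and then $q$ large,
\[
\Bigl\|\frac{f^\nu}{f^\lambda}\mathcal R(a)-\tilde a\Bigr\|_{\mathrm{op}}
\le\frac{\sqrt{c_0}}2\,\|a\|_{\mathrm{op}} .
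\]
The hook estimate gives $f^{\nu-\gamma}\ge c_0f^\nu$, so $\|\tilde a\|^2\ge c_0f^\nu\|a\|_{\mathrm{op}}^2$. By the triangle inequality,
\[
f^\nu\|\mathcal R(a)\|^2\ge\frac{c_0}4(f^\lambda)^2\|a\|_{\mathrm{op}}^2\ge\frac{c_0}4f^\lambda\|a\|^2 .
\]
This proves \eqref{eq:lower}.

\emph{Comparison.}
Apply Lemma~\ref{lem:norm} to $\cN(X)$ and to $\cN_c(X)$, discarding the nonnegative terms with $j>t$ in the first case. By \eqref{eq:upper} and \eqref{eq:lower},
\begin{align*}
\dim V_\nu\,\|\cN(X)\|^2
&\ge(1-o(1))\,\frac{c_0}4\sum_{j=1}^t\frac{q^j}{j!}\binom sj f^\lambda\|X_j\|^2,\\
\dim W\,\|\cN_c(X)\|^2
&\le(1+o(1))\,\frac2{c_0}\sum_{j=1}^t\frac{q^j}{j!}\binom tj f^\lambda\|X_j\|^2 .
\end{align*}
Here $\binom sj\ge s$ and $\binom tj\le2^t$. Enlarge $n_0(t,\delta)$ so that $s>2^{t+4}/c_0^2$. Then \eqref{eq:cert} holds for all large $q$, and Lemma~\ref{lem:cert} completes the proof.
\end{proof}

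\end{document}
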